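\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\newcommand{\algo}[2]{\par\medskip\noindent\fbox{\begin{minipage}{0.96\textwidth}
\centerline{\bf Algorithm #1}\begin{itemize}#2\end{itemize}\end{minipage}}\par\medskip}

\begin{document}
\title{On the approximation of translated radial functions\\ with rough profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of $f(x)=g(\|a-x\|^2)$ on the unit ball of $\R^d$ from function values, when $a$ and $g$ are unknown and the non-degenerate profile $g$ is only H\"older continuous of order $\alpha\le1$. Let $m=\eps^{-1/\alpha}$. Up to logarithmic factors, the number of samples needed for uniform error $\eps$ is $d+m$ for randomized algorithms and
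\[
d+m+\sqrt d\,(dm)^{(1-\alpha)/(4\alpha)}
\]
for deterministic ones. For $\alpha<1/5$, the deterministic lower bound assumes $d\ge C\log(1/\eps)$. We also determine the cost of locating the center $a$, and the deterministic cost of finding a non-negative ridge vector on the cube.
\end{abstract}

\section{Introduction}

Smoothness alone does not make a function of many variables recoverable from a moderate number of its values \cite{NW}. One remedy is to assume that the function is composed of a simple inner map and a univariate \emph{profile}. The standard example are the ridge functions $g(\ip ax)$, whose recovery was analyzed in \cite{CDDKP,DM,FSV,MUV,ZMR}. Kolleck and Vyb\'\i ral \cite{KV} carried this analysis over to the \emph{translated radial functions}
\begin{equation}\label{eq:f}
f(x)=g(\|a-x\|^2),\qquad \|x\|\le1,\quad\|a\|=1,
\end{equation}
and Keiper \cite{K} to functions of the distance to a subspace.

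The scheme of \cite[Section 5]{KV} rests on the identity $\nabla f(0)=-2g'(1)a$. If $g'$ is Lipschitz and $g'(1)\ne0$, then $2d$ samples give the direction of $a$ with any accuracy, and what remains is univariate. The cost is therefore \emph{additive}: about $d$ samples for the center, plus the cost of the profile. Remark 5.2 of \cite{KV} points out that the center can be found even for singular profiles, as long as they are smooth near $1$.

But the center is determined by the level sets of $f$, and these are spheres whether $g$ is smooth or not. We therefore ask: \emph{can the center still be found, and is the cost still additive, if the profile has no derivative at all?}

The efficient methods of \cite{CDDKP,DM,FSV,K,MUV} use smoothness of order larger than one. The algorithm of \cite{ZMR} matches rescaled restrictions of $f$ instead of differentiating, but it is designed for analytic profiles. Irregular functions are treated in \cite{DKKTZ} by Gaussian smoothing, with random queries and errors measured in the mean. Liu \cite{L} proposed finding the center of a non-smooth radial function as a task for quantum computers, and gave a classical lower bound which is essentially linear in $d$. We are not aware of earlier matching bounds for H\"older profiles.

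Let $g$ be H\"older continuous of order $\alpha\le1$, and put $\beta=1/\alpha-1$. We replace $g'(1)\ne0$ by a lower bound on the oscillation of $g$ on $[1,2]$. Up to logarithmic factors, we obtain the following numbers of samples, where $m=\eps^{-1/\alpha}$ is the cost of the univariate problem.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
&randomized&deterministic\\\hline
$\|a-\hat a\|\le\rho$&$d$&$d+\sqrt d\,(\sqrt d/\rho)^{\beta/2}$\\
$\|f-\hat f\|_\infty\le\eps$&$d+m$&$d+m+\sqrt d\,(dm)^{\beta/4}$
\end{tabular}
\end{center}
Each entry is both an upper and a lower bound, except that for $\alpha<1/5$ we prove the last lower bound only when $d\ge C\log(1/\eps)$.

So the cost is always additive if randomness is allowed. For deterministic algorithms there are three thresholds, again up to logarithms. The cost is additive exactly when $\alpha\ge1/2$. It is linear in $d$ for fixed $\eps$ exactly when $\alpha\ge1/3$. It is bounded by $m$ times a power of $d$ exactly when $\alpha\ge1/5$.

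Let us indicate where the additional term comes from. A deterministic algorithm discards a candidate for the center by exhibiting two points which are almost equidistant from it, but carry different values. Each pair of samples removes a thin plank of candidates, so $n$ samples remove about $n^2$ planks. Our algorithm makes use of all these pairs by the baby-step giant-step idea of Shanks \cite{S}. The lower bound follows the pattern known for generic discrete logarithms \cite{Sh}, where $d$ instances cost $\sqrt d$ times as much as one \cite{KS,Y}. The linear algebra used there has to be replaced by a geometric statement on planks. A discrete relative of our problem, in which the profile is known, is the shift finding problem of \cite{BKKS}.

Section 2 fixes the setting and proves the statement on planks. Section 3 deals with the center and Section 4 with uniform approximation. Section 5 applies the same methods to ridge functions on the cube.

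\section{Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $B^d$ for its closed unit ball. The parameters $0<\alpha\le1$ and $0<\kappa\le1/8$ are fixed, and $\beta=1/\alpha-1$. The positive constants $c,C$ depend at most on $\alpha$ and $\kappa$ and may change from line to line. Let $\mathcal R_d$ be the class of functions \eqref{eq:f} whose profile $g\colon[0,4]\to\R$ satisfies
\begin{align}
|g(s)-g(t)|&\le|s-t|^\alpha,\qquad s,t\in[0,4],\label{eq:hol}\\
\max_{[1,2]}g-\min_{[1,2]}g&\ge\kappa.\label{eq:osc}
\end{align}
After multiplication by a constant, every profile of \cite[Theorem 5.1]{KV} is of this kind for some $\kappa$.

An algorithm evaluates $f$ exactly at adaptively chosen points of $B^d$, and we count only these evaluations. By $n_{\rm c}^{\det}(\rho,d)$ and $n^{\det}(\eps,d)$ we denote the least number of samples with which a deterministic algorithm achieves $\|a-\hat a\|\le\rho$, respectively $\|f-\hat f\|_\infty\le\eps$, for all $f\in\mathcal R_d$. The numbers $n_{\rm c}^{\rm ran}(\rho,d)$ and $n^{\rm ran}(\eps,d)$ refer to randomized algorithms which succeed with probability at least $2/3$ for each $f$.

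\begin{remark}
The interval in \eqref{eq:osc} cannot be enlarged. Let $g$ be a bump supported at distance $\eta>0$ from $[1,2]$, and let $a$ be uniformly distributed on the sphere. Since $\|a-x\|^2=1+\|x\|^2-2\ip ax$, the event $f(x)\ne0$ forces $|\ip ax|\ge\eta/2$. This has probability at most $2e^{-d\eta^2/8}$. Hence exponentially many samples are needed to tell $f$ from $-f$.
\end{remark}

\subsection{A result on planks}

We shall need a unit vector which has small inner products with $M$ given vectors in $\R^D$ and avoids $M$ given planks. A random vector achieves this for planks of relative width about $1/M$. The next lemma gains a factor of almost $D$. Its proof combines the radial isotropic position of Barthe \cite{Bar} and Forster \cite{F} with the extremal argument of Bang \cite{Ban}; see also \cite{Bal,N}.

\begin{lemma}\label{lem:plank}
Let $3\le D\le M$, let $z_1,\dots,z_M\in\R^D$ and $\theta_1,\dots,\theta_M\in\R$. There is a unit vector $u$ such that, for all $i$ and with absolute constants,
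\begin{equation}\label{eq:plank}
|\ip u{z_i}|\le C\sqrt{\frac{\log M}D}\,\|z_i\|,\qquad
|\ip u{z_i}-\theta_i|\ge\frac{cD}{M\log^3M}\,|\theta_i|.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that all $z_i$ and $\theta_i$ are non-zero. After rescaling the $\theta_i$, we look for $u$ on the sphere $\Sigma$ of radius $\sqrt D$. We append the pairs $(z_i,\|z_i\|)$ to the list and denote its length again by $M$. Let $p$ be the least even integer with $2^p\ge3M$, and put $T=4\sqrt p$.

If $D<64T^2$, the first inequality is trivial. Take $u$ uniformly distributed on a two-dimensional great sphere of $\Sigma$. Then $\ip u{z_i}$ is uniform on a symmetric interval, so $|\ip u{z_i}-\theta_i|<\eta|\theta_i|$ has probability at most $2\eta$ for $\eta\le1/2$. The union bound with $\eta=1/(4M)$ gives the second inequality. From now on let $D\ge64T^2$.

\emph{Step 1: normalization.} For a positive definite matrix $A$ put $\sigma_i^2=\ip{Az_i}{z_i}+\theta_i^2/(16T^2)$. The function
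\[
\log\det A-\tr A-\frac D{2M}\sum_i\log\sigma_i^2
\]
tends to $-\infty$ when an eigenvalue of $A$ tends to $0$ or to $\infty$. At a maximizer we have
\begin{equation}\label{eq:forster}
A^{-1}=I+\frac D{2M}\sum_iy_iy_i^{\top},\qquad y_i:=z_i/\sigma_i.
\end{equation}
Put $\mu_i=\theta_i/\sigma_i$ and $G_{ij}=\ip{Ay_i}{y_j}$. Then
\begin{equation}\label{eq:mu}
G_{ii}+\mu_i^2/(16T^2)=1,
\end{equation}
so that $|G_{ij}|\le1$ and $|\mu_i|\le4T$. From \eqref{eq:forster} we obtain $A\le I$ and
\[
\|Ay_i\|\le1,\qquad \tr A=D-\frac D{2M}\sum_iG_{ii}\ge\frac D2,\qquad\sum_jG_{ij}^2\le\frac{2M}D.
\]
Let $W_{ij}=G_{ij}^2+T^2/D$ and $\omega=D/(24T^2M)$. The matrix $\omega W$ is symmetric and its row sums are at most $1/12$.

\emph{Step 2: an extremal vector.} For $u\in\R^D$ write $t_j=\ip u{y_j}$ and $r_j=\max\{T,|t_j|\}$, and define
\[
B_{kj}=r_j+\frac{|t_k-\mu_k|}{8p},\qquad\Psi(u)=\sum_jt_j^p,\qquad\Phi(u)=\omega\sum_{k,j}W_{kj}B_{kj}^p.
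\]
As $|t_k-\mu_k|\le5r_k$, we have $B_{kj}^p\le3(r_k^p+r_j^p)$. Therefore
\begin{equation}\label{eq:Phi}
\Phi(u)\le\frac12\sum_jr_j^p\le\frac12\bigl(\Psi(u)+MT^p\bigr).
\end{equation}
Let $\xi$ be uniform on $\Sigma$. The variable $\|A^{1/2}\xi\|^2\le D$ has mean at least $D/2$, so it is at least $D/4$ with probability at least $1/3$. Also $\mathbb E\ip{A^{1/2}\xi}{y_j}^p\le p^{p/2}$, by comparison with Gaussian moments. Hence $\Psi(A^{1/2}\xi)\le4Mp^{p/2}$ with probability at least $3/4$. Both events occur for some $\xi$, and rescaling $A^{1/2}\xi$ gives a point of $\Sigma$ with $\Psi\le2^p\cdot4Mp^{p/2}\le MT^p$.

Now let $u$ minimize $\Psi-\Phi$ on $\Sigma$. By \eqref{eq:Phi}, $\Psi(u)\le3MT^p\le(2T)^p$, so
\begin{equation}\label{eq:2T}
|t_j|\le2T\quad\text{for all }j.
\end{equation}
For the appended pairs $\sigma_j^2\le2\|z_j\|^2$, and the first inequality of \eqref{eq:plank} follows. If $G_{ii}<1/2$, then \eqref{eq:mu} and \eqref{eq:2T} give $|t_i-\mu_i|\ge|\mu_i|/4$. It remains to show that
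\begin{equation}\label{eq:goal}
|t_i-\mu_i|\ge\frac s8\quad\text{if }G_{ii}\ge\frac12,\qquad\text{where }s:=\frac{\omega T}{2000p^2}.
\end{equation}
This suffices, because $s\ge cD|\mu_i|/(Mp^3)$.

\emph{Step 3: perturbation.} Suppose that \eqref{eq:goal} fails for some $i$. Let $w$ be the component of $Ay_i$ orthogonal to $u$, and let $w_j=\ip w{y_j}$. By \eqref{eq:2T}, $|w_j-G_{ij}|\le2T/\sqrt D\le1/4$. Hence $w_i\ge1/4$, $|w_j|\le2$ and $w_j^2\le8W_{ij}$. Consider
\[
u^\pm=\lambda u\pm sw\in\Sigma,\qquad\lambda=\sqrt{1-s^2\|w\|^2/D}\ge1-s^2/D,
\]
and put $Z=\sum_jW_{ij}r_j^{p-2}>0$. Since $2s\le T/p$, Taylor's formula gives
\begin{equation}\label{eq:Psi2}
\frac{\Psi(u^+)+\Psi(u^-)}2\le\Psi(\lambda u)+\frac{p^2s^2}2\sum_jw_j^2(|t_j|+2s)^{p-2}\le\Psi(u)+12p^2s^2Z.
\end{equation}
Let $\bar B_{kj}$ be the mean of $B_{kj}(u^+)$ and $B_{kj}(u^-)$. By convexity and \eqref{eq:2T},
\[
\bar B_{kj}\ge B_{kj}(\lambda u)\ge B_{kj}-3Ts^2/D.
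\]
For $k=i$ we may add $s/(64p)$ to the last expression. Indeed, the mean of $|\lambda t_i\pm sw_i-\mu_i|$ is at least $s/4$, whereas $|t_i-\mu_i|<s/8$. Using $x^p\ge B^p+pB^{p-1}(x-B)$ and $B_{kj}\ge r_j\ge T$, we arrive at
\[
\frac{\Phi(u^+)+\Phi(u^-)}2-\Phi(u)\ge\frac{\omega sT}{64}Z-\frac{3ps^2}D\Phi(u)\ge\Bigl(\frac{\omega sT}{64}-6ps^2\Bigr)Z.
\]
The last step uses $\Phi(u)\le2T^2\sum_jr_j^{p-2}\le2DZ$. Together with \eqref{eq:Psi2}, the minimality of $u$ yields $\omega sT/64\le18p^2s^2$. This contradicts the choice of $s$.
\end{proof}

\section{Approximation of the center}

\subsection{Comparison of levels}

We first describe what replaces the difference quotient. Put $\gamma=8^{-1/\alpha}/16$. Let $F$ be a function which we can sample on a convex set $U\subset\R^k$. Suppose that a known vector $v$ and an unknown smooth function $S$ satisfy, on $U$,
\begin{equation}\label{eq:S}
|\partial_vS-1|\le\gamma,\qquad|F(x)-F(y)|\le2|S(x)-S(y)|^\alpha.
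\end{equation}
We call $S(x)$ the \emph{level} of $x$. Given $\ell_0,h_0\in(0,1]$, put $h_i=8^{-i}h_0$ and $N=\ell_0h_0^{-1/\alpha}$. An \emph{edge of generation $i$} is a pair of points $P$ and $Q=P+\ell v$ with
\[
0<\ell\le(4\gamma)^i\ell_0,\qquad|F(P)-F(Q)|\ge h_i.
\]
By \eqref{eq:S} and the choice of $\gamma$, every edge satisfies
\begin{equation}\label{eq:N}
c\le\ell h_i^{-1/\alpha}\le N_i:=4^{-i}N.
\end{equation}
Let $L\ge\log(2/h_0)$. It follows that $i\le CL$ and $\ell\ge\ell_*:=e^{-CL}$.

Let $X$ be a point with $0\le S(X)-S(P)\le\ell$. A \emph{test} at $X$ returns either an edge of the next generation, which replaces the current one, or a true statement out of the following two:
\begin{equation}\label{eq:test}
S(X)-S(P)\ge\gamma\ell,\qquad S(X)-S(P)\le(1-\gamma)\ell.
\end{equation}
As in the duels of string matching \cite{V}, the point is that $F(X)$ cannot be close to both $F(P)$ and $F(Q)$.

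\begin{lemma}\label{lem:test}
Given an edge of generation zero, any adaptive sequence of $O(kL)$ tests can be carried out deterministically with $C(kL+\sqrt{kLN})$ samples. A randomized method uses $C(k+L)L$ samples and, with probability at least $2/3$, makes no false statement. Only points $P+tv$ and $X+tv$ with $|t|\le2\ell$ are involved, and these are assumed to lie in $U$.
\end{lemma}

\begin{proof}
For $Y\in\{P,Q,X\}$ we sample $F$ at $Y$ and at some points of the segment $Y+[-4\gamma\ell,4\gamma\ell]v$. For $P$ and $Q$ this is done once per generation. If one of these values differs from $F(Y)$ by at least $h_i/8$, we have an edge of the next generation. The points will be chosen so that otherwise
\begin{equation}\label{eq:impl}
|S(X)-S(Y)|\le2\gamma\ell\quad\Longrightarrow\quad|F(X)-F(Y)|<h_i/2,\qquad Y\in\{P,Q\}.
\end{equation}
The conclusion of \eqref{eq:impl} is seen to fail for $P$ or for $Q$. As $|S(Q)-S(P)-\ell|\le\gamma\ell$, this proves the first or the second statement of \eqref{eq:test}, respectively.

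\emph{Deterministic choice.} Put
\[
J=\bigl\lceil\sqrt{kLN_i}\,\bigr\rceil,\qquad K=\bigl\lceil16^{1/\alpha}N_i/J\bigr\rceil,\qquad q=\gamma\ell/J.
\]
We use the giant steps $Y+jqv$, $|j|\le4J$, for $Y\in\{P,Q\}$, and the baby steps $X+jqv/K$, $0\le j\le2K$. If $|S(X)-S(Y)|\le2\gamma\ell$, some giant step has its level in $[S(X),S(X)+(1+\gamma)q]$. The levels of the baby steps cross this interval with gaps at most $2q/K$. So a giant step and a baby step have levels within $q/K\le(h_i/16)^{1/\alpha}$ of each other, and values within $h_i/8$. Thus $|F(X)-F(Y)|\le3h_i/8$.

Summed over all generations, the giant steps cost $C(L+\sqrt{kLN})$ samples. The baby steps cost $C(1+\sqrt{N/(kL)})$ samples per test.

\emph{Random choice.} We use $J=\lceil C(k+L)\rceil$ independent uniform points on each of the segments around $P$ and $Q$, and three such points on $X+[0,\gamma\ell]v$. Fix an edge and $Y\in\{P,Q\}$. Let $E$ be the set of levels of those points $x$ of the segment around $Y$ for which $|F(x)-F(Y)|\ge h_i/8$, and let $\nu$ be the proportion of such points. Then $|E|\le8(1+\gamma)\gamma\ell\nu$.

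If $|S(X)-S(Y)|\le2\gamma\ell$, the level of each of the three points is attained on that segment, and it lies in $E$ with probability at most $9\nu$. The implication \eqref{eq:impl} can fail only if the $J$ points miss $E$ and the three points hit it. This has probability at most $(1-\nu)^J(9\nu)^3\le CJ^{-3}$. A union bound over generations and tests gives $CkL^2J^{-3}\le1/3$, if the constant in $J$ is large.
\end{proof}

Randomized algorithms are stopped when they exceed their budget or leave $U$. Below, this can happen only after a false statement.

\subsection{Approximation scheme}

With a view to Section 4, we consider slightly more general functions
\begin{equation}\label{eq:F}
F(x)=G(\|x\|^2-2\ip bx),\qquad x\in B^k,\quad k\ge2,
\end{equation}
where $\|b\|\le1$ and $G$ has $\alpha$-H\"older constant at most one. Let $\tau\in(0,1/10]$ depend only on $\alpha$ and $\kappa$, and let $0<h\le1$ and $0<\rho\le\Lambda\le1$. Suppose that we know a unit vector $v$ and $r_1,r_2\in[\tau,1-\tau]$ with
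\begin{equation}\label{eq:start}
|\ip bv|\le\gamma\tau/2,\qquad|r_1-r_2|\le\Lambda,\qquad|F(r_1v)-F(r_2v)|\ge h.
\end{equation}
Put $\delta=\rho/\sqrt k$. Let $j$ be the least integer with $\ell_0:=2^{-j}\Lambda\le c_0\delta$, where $c_0$ is a small constant. We bisect the segment $[r_1v,r_2v]$ exactly $j$ times, always keeping the half with the larger absolute increment of $F$. This gives an edge of generation zero with $h_0=2^{-j}h$, starting at some point $r_0v$, and
\begin{equation}\label{eq:N0}
N\le C\Lambda h^{-1/\alpha}\bigl(\sqrt k\,\Lambda/\rho\bigr)^\beta.
\end{equation}
Let $U$ be the ball of radius $\gamma\tau/2$ around $r_0v$, and put
\[
S_w(x)=\frac{\|x\|^2-2\ip wx}{2r_0}.
\]
Then $|\partial_vS_w-1|\le\gamma$ on $U$ whenever $|\ip wv|\le\gamma\tau/2$, and \eqref{eq:S} holds with $S=S_b$.

For a unit vector $v'\perp v$ we look for the projection $b'$ of $b$ onto the plane $V=\operatorname{span}\{v,v'\}$. We maintain a compact convex set $\Omega\ni b'$, initially
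\begin{equation}\label{eq:Omega}
\Omega=\{w\in V:\|w\|\le1,\ |\ip wv|\le\gamma\tau/2\}.
\end{equation}
For the current edge and $X\in P+V$, the number $S(X)-S(P)=S_{b'}(X)-S_{b'}(P)$ belongs to the known interval
\[
I(X)=\{S_w(X)-S_w(P):w\in\Omega\}.
\]
Put $R=6\sqrt{\ell/(\tau\delta)}$ and let $|s|\le R$. We have $|\min I(P+sv')|\le2|s|/\tau$, and $\min I$ increases in the direction $v$ with slope at least $1/2$. So there is a unique point
\begin{equation}\label{eq:X}
X(s)=P+sv'+\xi(s)v,\qquad|\xi(s)|\le4|s|/\tau,\qquad\text{with }\min I(X(s))=0,
\end{equation}
and it depends continuously on $s$.

All points involved in generation $i$, including the next edge, lie within $C\sqrt{\ell/\delta}\le C\sqrt{c_0}\,2^{-i}$ of $P$, with $C$ independent of $c_0$. We fix $c_0$ so small that $R\le1$ and that we never leave $U$. This leads to the following procedure.

\algo{A}{
\item \emph{Input:} $F$ as in \eqref{eq:F}, data with \eqref{eq:start}, accuracy $\rho$
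\item Find an edge by bisection, and complete $v$ to an orthonormal basis
\item For each basis vector $v'\ne v$, start from \eqref{eq:Omega}. While $I(X(s))=[0,\ell]$ for some $|s|\le R$, perform a test at $X(s)$. If it returns an edge, replace the current edge. If it returns a statement, keep only those $w\in\Omega$ for which $S_w$ satisfies it
\item Read off the coordinates of $\hat b$ from arbitrary points of the final sets $\Omega$
\item \emph{Output:} $\hat b$}

\begin{lemma}\label{lem:A}
Let $L=\log(k/(\rho h))$. Algorithm A achieves $\|b-\hat b\|\le\rho$ with $C(kL+\sqrt{kLN})$ samples, where $N$ satisfies \eqref{eq:N0}. With randomized tests it uses $C(k+L)L$ samples and succeeds with probability at least $2/3$.
\end{lemma}

\begin{proof}
The bisection costs $CL$ samples, and $\log(2/h_0)\le CL$. To count the tests, let $\Omega^+$ be the closed $\ell_*$-neighborhood of $\Omega$ in $V$. The affine function $w\mapsto S_w(X)-S_w(P)$ has gradient of norm $\|X-P\|/r_0\le1$. At a test, its range on $\Omega^+$ has therefore length at most $3\ell$, and a statement shortens this range by $\gamma\ell$ at one end. The part removed from $\Omega^+$ contains the interior of a homothetic copy of $\Omega^+$ with ratio $\gamma/3$. So the area of $\Omega^+$ is multiplied by at most $1-\gamma^2/9$.

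This area stays between $\pi\ell_*^2$ and $4\pi$, so there are at most $CL$ statements in each plane. At most $CL$ tests in total return an edge. Lemma \ref{lem:test} now gives the number of samples.

It remains to show that each final $\Omega$ has diameter at most $\delta$. Since $I(X(0))=\{0\}$, continuity gives $I(X(\pm R))\subset[0,\ell]$ at termination. Write $H_\pm=X(\pm R)-P=\pm Rv'+\xi_\pm v$. For $w\in\Omega$ we then have
\begin{equation}\label{eq:H}
0\le\|H_\pm\|^2+2\ip{P-w}{H_\pm}\le2\ell.
\end{equation}
We add the two upper bounds and use $\|H_\pm\|\ge R$, $4\ell\le R^2$ and $\|P-w\|\le2$. This gives $|\xi_++\xi_-|\ge R^2/4$. If $z$ is the difference of two points of $\Omega$, then $|\ip z{H_\pm}|\le\ell$ by \eqref{eq:H}. Hence
\[
|\ip zv|\le\frac{8\ell}{R^2},\qquad|\ip z{v'}|\le\frac\ell R+\frac4\tau\cdot\frac{8\ell}{R^2},
\]
and $\|z\|\le36\ell/(\tau R^2)=\delta$.
\end{proof}

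To start the algorithm for $f\in\mathcal R_d$, we need a vector $v$ almost orthogonal to $a$.

\begin{lemma}\label{lem:start}
For every $\eta>0$ there is a finite subset of $B^2\times\{0\}$, depending only on $\alpha,\kappa,\eta$, such that the values of $f\in\mathcal R_d$ on it determine $(a_1,a_2)$ up to an error $\eta$.
\end{lemma}

\begin{proof}
On this disc $f(x)=g(1+\|x\|^2-2\ip bx)$ with $b=(a_1,a_2)$. Suppose the claim fails for each member of an increasing sequence of finite sets which contain $0$ and have dense union. We subtract $f(0)$ and apply the Arzel\`a--Ascoli theorem. This gives two pairs $(b,g)$ and $(\tilde b,\tilde g)$ with $b\ne\tilde b$, satisfying \eqref{eq:hol} and \eqref{eq:osc}, which define the same function on $B^2$.

Off the line through $b$ and $\tilde b$, the distances to these points are local coordinates, and the function depends on each of them alone. So it is locally constant there, and constant on $B^2$ by continuity. But on a radius orthogonal to $b$ it takes all values in $g([1,2])$, which contradicts \eqref{eq:osc}.
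\end{proof}

\subsection{Optimality}

For the lower bound we answer all queries by a fixed quadratic polynomial. The centers and the rough profiles are chosen only afterwards.

\begin{lemma}\label{lem:fool}
Let $n\ge d\ge4$ and $0<r\le1$ satisfy
\begin{equation}\label{eq:few}
n^2(\log n)^{3+\beta/2}\le c\,d\,(\sqrt d/r)^\beta.
\end{equation}
For every deterministic algorithm with $n$ samples there are $f^\pm\in\mathcal R_d$ for which it sees the same values at the same points $x_1,\dots,x_n$. Their centers satisfy $\|a^+-a^-\|=2r$, and their profiles have H\"older constant at most $1/2$. If moreover $\log n\le cd$, then $\|a^+-x_j\|^2\ge3r^2/4$ for all $j\le n$.
\end{lemma}

\begin{proof}
Put $a_0=\sqrt{1-r^2}\,e_1$. We answer the query $x_j$ by $\kappa t_j$, where
\[
t_j=1+\|x_j\|^2-2\ip{a_0}{x_j}=\|a_0-x_j\|^2+r^2\in[0,4].
\]
Add $x_{n+1}=x_{n+2}=0$ with $t_{n+1}=1$ and $t_{n+2}=2$. Let $x^\perp$ denote the projection of $x$ onto $e_1^\perp$. We apply Lemma \ref{lem:plank} in $e_1^\perp$ to
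\[
z_{jk}=2r(x_j-x_k)^\perp,\qquad\theta_{jk}=|t_j-t_k|,\qquad1\le j,k\le n+2.
\]
Put $a^\pm=a_0\pm ru$ and $t_j^\pm=t_j\mp2r\ip u{x_j}$. Then $\|a^\pm\|=1$, and $t_j^\pm=\|a^\pm-x_j\|^2$ for $j\le n$. Fix $j,k$ and write $\theta=\theta_{jk}$ and $\theta^\pm=|t_j^\pm-t_k^\pm|$. By \eqref{eq:plank} for the pairs $(j,k)$ and $(k,j)$,
\[
|\theta^\pm-\theta|\le\Delta:=Cr\sqrt{\frac{\log n}d},\qquad\theta^\pm\ge\eta\theta,\qquad\eta:=\frac{cd}{n^2\log^3n}.
\]
With a small constant in \eqref{eq:few} we have $\eta\ge(2\Delta)^\beta$. If $\theta\le2\Delta$, it follows that $\theta^\pm\ge\theta^{1+\beta}=\theta^{1/\alpha}$. If $\theta>2\Delta$, then $\theta^\pm\ge\theta/4$, where $\theta/4\le1$. In both cases $(\theta^\pm)^\alpha\ge\theta/4$, so
\[
|\kappa t_j-\kappa t_k|\le\tfrac12|t_j^\pm-t_k^\pm|^\alpha.
\]
McShane's extension $g^\pm(t)=\min_j\bigl(\kappa t_j+\frac12|t-t_j^\pm|^\alpha\bigr)$ has H\"older constant at most $1/2$ and satisfies $g^\pm(t_j^\pm)=\kappa t_j$. In particular $g^\pm(2)-g^\pm(1)=\kappa$. This defines $f^\pm$.

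If $\log n\le cd$, then \eqref{eq:plank} for the pair $(j,n+1)$ gives $|\ip u{x_j}|\le\|x_j^\perp\|/2\le q/2$, where $q=\|a_0-x_j\|$. Hence $t_j^+\ge q^2+r^2-rq\ge3r^2/4$.
\end{proof}

\begin{theo}\label{thm:center}
Let $d\ge4$, $0<\rho\le1/2$ and $L=\log(d/\rho)$. Put $\Gamma=d+\sqrt d\,(\sqrt d/\rho)^{\beta/2}$. Then
\begin{align}
cL^{-C}\,\Gamma&\le n_{\rm c}^{\det}(\rho,d)\le CL\,\Gamma,\label{eq:cdet}\\
d/8&\le n_{\rm c}^{\rm ran}(\rho,d)\le C(d+L)L.\label{eq:cran}
\end{align}
\end{theo}

\begin{proof}
Let $\tau=(\kappa/4)^{1/\alpha}/3$. By Lemma \ref{lem:start}, $C$ samples yield a unit vector $v\in\operatorname{span}\{e_1,e_2\}$ with $|\ip av|\le\gamma\tau/2$. We sample $f(r'v)$ on a grid in $[\tau,1-\tau]$ which comes within $\tau$ of every $r\in[0,1]$. If $|r-r'|\le\tau$, then
\[
|f(r'v)-g(1+r^2)|\le(3\tau)^\alpha=\kappa/4.
\]
So we obtain \eqref{eq:start} with $b=a$, $\Lambda=1$ and $h=\kappa/2$. Lemma \ref{lem:A}, with $N\le C(\sqrt d/\rho)^\beta$, proves both upper bounds.

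Next take $g(t)=\kappa t$ and $a$ uniform on the sphere. A sample reveals one inner product $\ip ax$, and we may assume that the queries are orthonormal. Given $n\le d/8$ answers, the component $a'$ of $a$ orthogonal to the queries is uniform on a sphere. Moreover $\mathbb E(1-\|a'\|^2)=n/d$, so $\|a'\|>1/2$ with probability at least $5/6$. On this event the centers $a$ and $a-2a'$ are equally likely, and their distance exceeds $1$. The probability of success is thus at most $1/6+5/12<2/3$. This proves \eqref{eq:cran}.

Finally, let $n=8n_{\rm c}^{\det}(\rho,d)$. Then $n\ge d$ and $\log n\le CL$. By Lemma \ref{lem:fool}, inequality \eqref{eq:few} must fail for $r=2\rho$. This completes \eqref{eq:cdet}.
\end{proof}

\begin{remark}
In a fixed dimension $d\ge4$ and for any $\alpha<1$, randomization reduces the cost from a power of $1/\rho$ to $O(\log^2(1/\rho))$. For Lipschitz profiles, $Cd\log(d/\rho)$ deterministic samples suffice.
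\end{remark}

\section{Uniform approximation of translated radial functions}

Throughout this section $0<\eps\le c$ and $m=\eps^{-1/\alpha}$. For a unit vector $\hat a$ we use, as in \cite{KV}, the identity
\[
\|a-(1-\sqrt t)\hat a\|^2=t+(1-\sqrt t)\|a-\hat a\|^2,\qquad t\in[0,4].
\]
Suppose that $\|a-\hat a\|\le\rho_1:=c_1m^{-1/2}$ with a small constant $c_1$. Then the piecewise linear interpolant $\hat g$ of $t\mapsto f((1-\sqrt t)\hat a)$ at $Cm$ equidistant nodes satisfies
\begin{equation}\label{eq:ghat}
\|g-\hat g\|_\infty\le\eps/16.
\end{equation}
To approximate $f$ we may need the center with accuracy of order $1/m$, for which \eqref{eq:cdet} is too expensive. But this happens only if $\hat g$ is steep somewhere, and such a place provides a better edge.

Steepness is best measured in an angular variable. For a unit vector $w$ and $x\in B^d$ define $\ph_w(x)\in[0,\pi]$ by $\|w-x\|^2=2-2\cos\ph_w(x)$. We claim that
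\begin{equation}\label{eq:angle}
|\ph_w(x)-\ph_{w'}(x)|\le3\|w-w'\|.
\end{equation}
Let $t=\|w-x\|^2$, and let $x'$ be the component of $x$ orthogonal to $w$. Then $\|x'\|^2\le t(4-t)/2$. For $t\le2$ this follows from $\|x'\|^2\le t$, and for $t\ge2$ from $-\ip wx\ge(t-2)/2$. When $w$ moves along a great circle with unit speed, $t$ changes with speed at most $2\|x'\|$. As $d\ph/dt=(t(4-t))^{-1/2}$, the angle changes with speed at most $\sqrt2$, and \eqref{eq:angle} follows.

Put $\psi(\ph)=\hat g(2-2\cos\ph)$ and
\begin{equation}\label{eq:lambda}
\lambda=\min\{|\ph-\ph'|:\ \ph,\ph'\in[0,\pi],\ |\psi(\ph)-\psi(\ph')|\ge\eps/2\}.
\end{equation}
By \eqref{eq:ghat} and \eqref{eq:angle}, every unit vector $\tilde a$ with $\|a-\tilde a\|\le\lambda/4$ satisfies
\begin{equation}\label{eq:done}
|f(x)-\hat g(\|\tilde a-x\|^2)|\le\eps,\qquad x\in B^d.
\end{equation}
If $\lambda\ge4\rho_1$, we take $\tilde a=\hat a$. So let $\lambda<4\rho_1$. Let $\ph,\ph'$ attain the minimum, and put $t=2-2\cos\ph$ and $t'=2-2\cos\ph'$. Then $|g(t)-g(t')|\ge3\eps/8$, and hence
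\begin{equation}\label{eq:tt}
c/m\le|t-t'|\le2\lambda\sin\ph+\lambda^2.
\end{equation}
In particular $\lambda\ge c/m$. Choose $\zeta\in[-1,1]$ and $\sigma=\sqrt{1-\zeta^2}$ with $t=(1-\zeta)^2+\sigma^2/2$. Then
\[
4\sin^2\ph=t(4-t)=\sigma^2(3-\zeta)(5-\zeta)/4\le6\sigma^2.
\]
Since $1/m=\rho_1^2/c_1^2$ and $\lambda<4\rho_1$, inequality \eqref{eq:tt} shows that $\sigma>0$, and that $\rho_1/\sigma$ and $\lambda/\sigma$ are as small as we wish if $c_1$ is small. It then also gives $|t-t'|\le4\lambda\sigma$.

We restrict $f$ to the slice of points $x=\zeta\hat a+\sigma y$ with $y\perp\hat a$ and $\|y\|\le1$. There
\[
\|a-x\|^2=t_0+\sigma^2(\|y\|^2-2\ip by),\qquad t_0=(1-\zeta)^2+\zeta\|a-\hat a\|^2,
\]
where $\sigma b$ is the component of $a$ orthogonal to $\hat a$. Thus
\begin{equation}\label{eq:slice}
F(y)=\sigma^{-2\alpha}f(\zeta\hat a+\sigma y)
\end{equation}
has the form \eqref{eq:F} with $k=d-1$, and $\|b\|\le\rho_1/\sigma\le\gamma/20$.

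Fix a unit vector $v\perp\hat a$. On $[1/10,9/10]$ the function $r\mapsto r^2-2r\ip bv$ has derivative between $1/10$ and $2$. The numbers $(t-t_0)/\sigma^2$ and $(t'-t_0)/\sigma^2$ are close to $1/2$. So they are attained by this function, at two points with distance at most $40\lambda/\sigma$. We sample $F(rv)$ on a grid in $[1/10,9/10]$ with a sufficiently small mesh $c/m\le\lambda$. Then two grid points satisfy \eqref{eq:start} with
\begin{equation}\label{eq:second}
\tau=1/10,\qquad\Lambda=42\lambda/\sigma\le1,\qquad h=\sigma^{-2\alpha}\eps/4.
\end{equation}
Here $h\le1$, because $3\eps/8\le(4\lambda\sigma)^\alpha\le\sigma^{2\alpha}$. We can now state the whole method.

\algo{B}{
\item \emph{Input:} $f\in\mathcal R_d$ and $\eps>0$
\item Find the center with accuracy $\rho_1/2$ by Theorem \ref{thm:center}, and normalize the result to get $\hat a$
\item Compute $\hat g$ with \eqref{eq:ghat}, and $\lambda$ from \eqref{eq:lambda}
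\item If $\lambda\ge4\rho_1$, put $\tilde a=\hat a$
\item Otherwise apply Algorithm A to \eqref{eq:slice}, with \eqref{eq:second} and $\rho=\lambda/(8\sigma)$, and put $\tilde a=\sigma\hat b+(1-\|\sigma\hat b\|^2)^{1/2}\hat a$
\item \emph{Output:} $\hat f(x)=\hat g(\|\tilde a-x\|^2)$}

\begin{theo}\label{thm:unif}
Let $d\ge4$, $0<\eps\le c$, $m=\eps^{-1/\alpha}$ and $L=\log(d/\eps)$. Then
\begin{align}
c(d+m)\le n^{\rm ran}(\eps,d)&\le C(dL+m),\label{eq:uran}\\
n^{\det}(\eps,d)&\le CL\bigl(d+m+\sqrt d\,(dm)^{\beta/4}\bigr).\label{eq:uup}
\end{align}
If $\alpha\ge1/5$ or $d\ge C\log(1/\eps)$, then also
\begin{equation}\label{eq:ulow}
n^{\det}(\eps,d)\ge cL^{-C}\bigl(d+m+\sqrt d\,(dm)^{\beta/4}\bigr).
\end{equation}
\end{theo}

\begin{proof}
\emph{Upper bounds.} If Algorithm B uses the slice, then $\|\sigma b-\sigma\hat b\|\le\lambda/8$, and both vectors have norm at most $2\rho_1\le1/2$. Hence $\|a-\tilde a\|\le\lambda/4$, and \eqref{eq:done} holds in all cases.

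Finding $\hat a$ costs $CL(d+\sqrt d\,(dm)^{\beta/4})$ samples, and the two grids cost $Cm$. On the slice we have $\log(k/(\rho h))\le CL$, and \eqref{eq:N0} gives
\[
N\le C\lambda\sigma m\,d^{\beta/2}\le Cm^{1/2}d^{\beta/2}.
\]
So $\sqrt{dN}\le Cd^{1/2+\beta/4}m^{1/4}$. This is at most $C\sqrt d\,(dm)^{\beta/4}$ if $\beta\ge1$, and at most $Cd^{3/4}m^{1/4}\le C(d+m)$ if $\beta\le1$. We have proved \eqref{eq:uup}.

A randomized algorithm can afford a unit vector $\hat a$ with $\|a-\hat a\|\le c/m$, and return $\hat g(\|\hat a-x\|^2)$. By \eqref{eq:cran} this costs $C((d+L)L+m)\le C(dL+m)$ samples.

\emph{Lower bounds.} For the profile $\kappa t$, two centers at distance more than $1$ give functions at distance more than $2\kappa$. So the proof of \eqref{eq:cran} shows that $n^{\rm ran}(\eps,d)\ge d/8$.

Next fix $a$ and divide $[2,4]$ into $K=\lfloor cm\rfloor$ equal intervals. Choose one of them, $I$, and a sign at random, and let $g(t)=\kappa t\pm\frac12\operatorname{dist}(t,\R\setminus I)^\alpha$. The bump is higher than $\eps$. An algorithm with at most $K/4$ samples meets it with probability at most $1/4$, and so succeeds with probability at most $5/8$. This completes \eqref{eq:uran}.

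Let $d\ge C\log(1/\eps)$ and $n=8n^{\det}(\eps,d)\ge d$. By \eqref{eq:uup} we have $\log n\le CL$, and this is at most $cd$ if the constant in the assumption on $d$ is large. Define $r\le1$ by $(3r^2/4)^\alpha=4\eps$, so that $r=Cm^{-1/2}$. Suppose that \eqref{eq:few} holds, and take $a^+$ and $g^+$ from Lemma \ref{lem:fool}. The two profiles
\[
g^+(t)\pm\tfrac12\bigl(3r^2/4-t\bigr)_+^\alpha
\]
satisfy \eqref{eq:hol} and \eqref{eq:osc}. With the center $a^+$ they produce the same samples, but the two functions differ by $4\eps$ at $x=a^+$. Hence \eqref{eq:few} fails. Together with \eqref{eq:uran} this gives \eqref{eq:ulow}.

Finally, if $d<C\log(1/\eps)$ and $\alpha\ge1/5$, then $\sqrt d\,(dm)^{\beta/4}\le CL^Cm$. In this case \eqref{eq:ulow} follows from \eqref{eq:uran}.
\end{proof}

\begin{remark}
We read off the thresholds for deterministic algorithms, ignoring logarithmic factors.
\begin{enumerate}
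\item[(i)] For $\alpha\ge1/2$ the cost is $d+m$. For $\alpha<1/2$ and $m=d$ it is $d^{1/(2\alpha)}$, so additivity fails.
\item[(ii)] For fixed $\eps$ the cost grows like $d^{\max\{1,(1+\alpha)/(4\alpha)\}}$, which is superlinear exactly for $\alpha<1/3$. The problem is polynomially tractable for every $\alpha$, but the exponent of $d$ is unbounded as $\alpha\to0$.
\item[(iii)] For $\alpha<1/5$ the cost is $m^{\beta/4}$, with $\beta/4>1$, already in dimension $d=\lceil C\log(1/\eps)\rceil$. For $\alpha<1/5$ and smaller $d$ we have not determined the order.
\end{enumerate}
\end{remark}

\section{Approximation of ridge vectors on cubes}

We finish with ridge functions $f(x)=g(\ip ax)$ on $[-1,1]^d$ with $\|a\|_1=1$, as in \cite[Section 3]{KV}. Following \cite{CDDKP}, we suppose that the signs of $a$ are known, say $a\ge0$. The profile has $\alpha$-H\"older constant at most one and oscillation at least $\kappa$ on $[-1,1]$.

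\begin{theo}
Let $d\ge4$, $0<\rho\le c/\log d$ and $L=\log(d/\rho)$. The least number of samples with which a deterministic algorithm achieves $\|a-\hat a\|_1\le\rho$ for all such $f$ satisfies both bounds of \eqref{eq:cdet}. A randomized algorithm needs at most $C(d+L)L$ samples.
\end{theo}

\begin{proof}
Condition \eqref{eq:S} holds on the cube with $v=(1,\dots,1)$ and $S(x)=\ip ax$. Put $\delta=\rho/\sqrt d$. A grid of bounded size on the diagonal, followed by bisection, gives an edge at distance at least $c$ from the boundary. We can arrange $\ell_0\le c_0\delta$ and $h_0\ge cc_0\delta$, so that $N\le C\delta^{-\beta}$ for fixed $c_0$.

Take an orthogonal basis with $\|v_j\|=\sqrt d$ and $\|v_j\|_\infty\le2$, for instance the discrete cosine basis. Suppose we know that $\ip a{v_j}\in[\xi,\xi']\subset[-2,2]$, where $\xi'-\xi>\delta$. We perform a test at
\[
X=P+\frac{\ell}{\xi'-\xi}\,(v_j-\xi v).
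\]
Each statement shortens the interval by the factor $1-\gamma$. As $\|X-P\|_\infty\le4\ell/\delta$, all points stay in the cube if $c_0$ is small. After $CdL$ tests all $\ip a{v_j}$ are known up to $\delta$, whence $\|a-\hat a\|_1\le\sqrt d\,\|a-\hat a\|\le\rho$. Lemma \ref{lem:test} gives both upper bounds.

For the lower bound we answer $x_j$ by $\kappa t_j$ with $t_j=\ip v{x_j}/d$. First suppose that at most $d/2$ samples are taken. The subspace orthogonal to $v$ and to all $x_j$ has dimension at least $d/4$. A vertex $u$ of its intersection with the cube has at least $d/4$ entries $\pm1$. The ridge vectors $(v\pm u)/d$ are then indistinguishable and have $\ell_1$-distance at least $1/2$. So more than $d/2$ samples are needed.

Let now $n\ge d$ be twice the optimal number of samples, so that $\log n\le CL$. Add the points $x_{n+1}=0$ and $x_{n+2}=v$, and put $r=C'\rho\sqrt L$ with a large constant $C'$. Apply Lemma \ref{lem:plank} in $v^\perp$ to the projections of $r(x_j-x_k)/\sqrt d$, with $\theta_{jk}=|t_j-t_k|$, and to the projections of $e_1,\dots,e_d$, with $\theta=0$. The latter give $\|u\|_\infty\le C\sqrt{L/d}$, and therefore $\|u\|_1\ge c\sqrt{d/L}$.

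The vectors $a^\pm=v/d\pm ru/\sqrt d$ thus satisfy $\|a^+-a^-\|_1>2\rho$. Their entries sum to one, and they are non-negative because $\rho L$ is small. If \eqref{eq:few} holds, the computation in Lemma \ref{lem:fool}, with $t_j^\pm=\ip{a^\pm}{x_j}$, gives profiles $g^\pm$ which reproduce all answers. They have H\"older constant at most $1/2$ and satisfy $g^\pm(1)-g^\pm(0)=\kappa$. Hence \eqref{eq:few} fails, which is the required bound.
\end{proof}

\end{document}
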